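\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\agw}{\alpha_{\mathrm{GW}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A guided simple iteration for maxcut]{A simple iteration for maxcut with the Goemans--Williamson ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

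\begin{abstract}
The simple iterative (SI) algorithm of Shao, Zhang and Zhang for maxcut solves its subproblems in closed form, never decreases its objective, and reaches a locally optimal cut in finitely many steps. That cut, however, may have only about half of the optimal value. We enlarge the subgradient selection of SI by one candidate, which comes from an explicit random recursion. The three properties persist for every initial point and every $p$-norm. In addition, on a graph with $n$ vertices and $m$ edges, the expected ratio to the maximum cut reaches $\agw-\varepsilon$, where $\agw\approx0.878$, after $O(\log(1/\varepsilon))$ iterations and $O(m\varepsilon^{-2}\log^3(n/\varepsilon))$ operations. The best earlier bound known to us for this ratio, by any method, is $\widetilde O(m\varepsilon^{-3.5})$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

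Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and edge weights $w_{ij}>0$. We assume that no vertex is isolated. A subset $S\subset V$ determines a cut of value
\[
\cut(S)=\sum_{\{i,j\}\in E:\ i\in S,\ j\notin S}w_{ij},
\]
and the maxcut problem asks for a subset attaining $\mc(G)=\max_S\cut(S)$.

Continuous algorithms for this NP-hard problem start either from a relaxation or from an equivalent formulation. In the first group, the Goemans--Williamson (GW) algorithm \cite{GW95} rounds a semidefinite program and has the expected ratio
\[
\agw=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}\approx0.878.
\]
This ratio is optimal under the Unique Games Conjecture \cite{KKMO07}, and a recent preprint \cite{Ope26} shows that every larger constant is NP-hard to attain. Recursive spectral cuts avoid semidefinite programming and guarantee $0.614$ \cite{Tre12,Sot15}. The ratio $\agw-\varepsilon$ can be reached in nearly linear time by matrix multiplicative weights \cite{AK16,Tre12}. To our knowledge the best dependence on $\varepsilon$ is that of Lee and Padmanabhan \cite{LP20}, whose solver costs $\widetilde O(m\varepsilon^{-3.5})$, where $\widetilde O$ hides logarithmic factors.

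The simple iterative (SI) algorithm of Shao, Zhang and Zhang \cite{SZZ18} belongs to the second group. It calls no solver and has no rounding stage. Its main theorem says that the objective increases monotonically and that the iterates become locally optimal cuts after finitely many steps. Similar theorems have since been proved for the anti-Cheeger and balanced cuts \cite{SY21,SY24}, and convergence rates to local optima are known for related iterations on Lov\'asz extensions \cite{EOH23}. All these guarantees are local. For SI this is unavoidable: it can stop at a ratio arbitrarily close to $1/2$, whichever subgradient at the current point is used, and even from the spectral initial point of \cite{SZZ18} (see Proposition~\ref{prop:half}).

In this paper we let each step compare the subgradient at the current point with the subgradient at one auxiliary point, called the guide. We call the result the guided simple iteration (GSI). Theorem~\ref{thm:main} establishes three properties. First, GSI has the same closed-form subproblem, monotonicity and finite-step local convergence as SI, for every outcome of its random choices. Second, its objective values $r^k$, which equal twice the cut value at a cut, satisfy
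\begin{equation}\label{eq:intro}
\tfrac12\E\,r^{k+1}\ge\bigl(\agw-O(e^{-k/8}+\delta)\bigr)\mc(G)
\end{equation}
from any initial point, where $\delta$ is an accuracy parameter and the implied constant is absolute. Third, the ratio $\agw-\varepsilon$ is reached with
\[
O\bigl(m\varepsilon^{-2}\log^3(n/\varepsilon)\bigr)
\]
operations, using only sparse matrix--vector products, coordinatewise formulas and sorting.

A local optimum with the GW ratio can of course be obtained by running a semidefinite solver before SI. What is new is that an explicit one-line recursion suffices, and that it lowers the exponent of $1/\varepsilon$ from $3.5$ to $2$. The recursion implicitly approximates the GW relaxation, and it gives the same improvement for all semidefinite programs with unit diagonal (see Corollary~\ref{cor:sdp}).

Several ingredients are borrowed. Matrix exponentials with random projections are used in \cite{AK16}, and a single random vector per step in \cite{CDST19}. Diagonal updates based on the Golden--Thompson inequality appear in \cite{Lin23}. Storing a Gaussian sample in place of a matrix is an idea of \cite{SNS21}. Quadratic growth of semidefinite duals, with constants depending on the instance, is exploited in \cite{DYCTU21}. Our analysis rests on two further points: a quadratic error bound for the maxcut dual with absolute constants (Lemma~\ref{lem:error}), and a Lyapunov function that absorbs the bias caused by truncating large samples (Lemma~\ref{lem:drift}).

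Section~\ref{sec:cont} recalls the continuous formulations and exhibits the poor local optima of SI. Section~\ref{sec:alg} defines GSI and proves its local convergence. The quality and the cost are analyzed in Section~\ref{sec:quality}, and Section~\ref{sec:concl} lists some open questions.

\section{Continuous formulations}\label{sec:cont}

We write $d_i=\sum_jw_{ij}$, $D=\Diag(d_1,\dots,d_n)$ and $W=\frac12\sum_id_i$, and $L$ is the graph Laplacian. The inner products of vectors and of symmetric matrices are $(\cdot,\cdot)$ and $\ip{\cdot}{\cdot}$, and $\|\cdot\|$ is the spectral norm. Logarithms are natural, $\sign(0)=1$, and all constants in $O(\cdot)$ are absolute.

\subsection{The equivalent problem and its local optima}

Put
\[
I(\vec x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|,\qquad F(\vec x)=\frac{I(\vec x)}{\|\vec x\|_\infty}.
\]
The vector equal to $1$ on $S$ and $-1$ elsewhere has $F=2\cut(S)$, and $\max F=2\mc(G)$ by \cite[Theorem 2.1]{SZZ18}. We call $\vec x\in\{\pm1\}^n$ a \emph{locally optimal cut} if it is a local maximizer of $F$ and no change of a single sign increases $F$.

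The subdifferential $\partial I(\vec y)$ consists of the vectors with entries $s_i=\sum_jw_{ij}\zeta_{ij}$, where $\zeta_{ij}=-\zeta_{ji}\in[-1,1]$ and $\zeta_{ij}=\sign(y_i-y_j)$ whenever $y_i\ne y_j$. Since $(\vec x,\vec s)=\sum_{\{i,j\}\in E}w_{ij}\zeta_{ij}(x_i-x_j)$, we have
\begin{equation}\label{eq:minorant}
(\vec x,\vec s)\le I(\vec x),\qquad(\vec y,\vec s)=I(\vec y),\qquad\forall\,\vec x\in\R^n,\ \vec s\in\partial I(\vec y).
\end{equation}

The subgradient $\vec s(\vec y)$ selected in \cite{SZZ18} is defined as follows. The $i$-th entries of the elements of $\partial I(\vec y)$ fill an interval. The key of $i$ is its left endpoint if $y_i=\|\vec y\|_\infty$, its right endpoint if $y_i=-\|\vec y\|_\infty<0$, and otherwise its endpoint of larger modulus (the right one in a tie). List the vertices by increasing $y_i$, breaking ties by increasing key and then arbitrarily, and take $\zeta_{ij}=1$ when $i$ comes after $j$. There are at most $n!$ such vectors. None of them is zero, because the last vertex $i$ has the entry $d_i$.

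For $p\in[1,\infty]$ the inner subproblem of SI is
\begin{equation}\label{eq:inner}
\min_{\|\vec x\|_p=1}\{r\|\vec x\|_\infty-(\vec x,\vec s)\},\qquad0<r\le\|\vec s\|_1.
\end{equation}
We quote Theorems 3.3 and 3.7 of \cite{SZZ18}. That the final iterates are $\pm1$ vectors is shown in the proof of the latter.

\begin{theorem}[Shao--Zhang--Zhang]\label{thm:szz}
\leavevmode
\begin{enumerate}
\item The minimizers of \eqref{eq:inner} have a closed form once the numbers $|s_i|$ are sorted. Rescaled to $\|\vec x\|_\infty=1$, they form a polytope, whose vertex set we denote by $\mathcal X_p(r,\vec s)$. In particular,
\[
\mathcal X_\infty(r,\vec s)=\{\vec x\in\{\pm1\}^n:\ x_is_i\ge0\text{ for all }i\}.
\]
\item Let $F(\vec x^0)>0$ and
\begin{equation}\label{eq:SI}
\vec x^{k+1}\in\mathcal X_p\bigl(F(\vec x^k),\vec s(\vec x^k)\bigr),\qquad k\ge0.
\end{equation}
Then, for all sufficiently large $k$, the value $F(\vec x^k)$ is constant and $\vec x^k$ is a locally optimal cut.
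\end{enumerate}
\end{theorem}

The iteration \eqref{eq:SI} is SI. Its worst-case ratio cannot be raised above $1/2$ by a different choice within $\partial I(\vec x^k)$.

\begin{prop}[poor local optima]\label{prop:half}
For each integer $\kappa\ge3$ there are an unweighted graph $G$ and $\vec x\in\{\pm1\}^n$ such that
\[
\tfrac12F(\vec x)\le\frac{\kappa+2}{2\kappa+1}\mc(G)
\]
and $\mathcal X_p(F(\vec x),\vec s)=\{\vec x\}$ for all $p$ and all $\vec s\in\partial I(\vec x)$. For $p=\infty$, SI moves to $\pm\vec x$ in one step from any maximal eigenvector of $L$.
\end{prop}

\begin{proof}
In the hypercube graph on $\{\pm1\}^{2\kappa+1}$, let $U$ consist of the $4^\kappa$ points whose first $\kappa+1$ coordinates have product $-1$. Join a new vertex $o$ to all of $U$. Let $\vec x$ be $-1$ on $U$ and $1$ elsewhere. Its cut value is $(\kappa+2)4^\kappa$, while the hypercube is bipartite with $(2\kappa+1)4^\kappa$ edges.

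Each vertex meets more cut edges than uncut ones. Hence every $\vec s\in\partial I(\vec x)$ has $x_is_i\ge1$ for all $i$, and $\|\vec s\|_1=F(\vec x)$. For $r=F(\vec x)$ the objective in \eqref{eq:inner} is thus nonnegative, and it vanishes only at the positive multiple of $\vec x$.

Let $L\vec y=\theta\vec y$ with $\theta$ maximal, so that $\theta\ge d_o=4^\kappa$. Primes denote deletion of the index $o$. The absolute row sums of $L'$ are at most $4\kappa+4\le\theta/4$, and $(\theta\,\Id-L')\vec y'=-y_o\vec1_U$. So $y_o\ne0$, and by symmetry we may take $y_o=1$. The Neumann series gives $\|\theta\vec y'+\vec1_U\|_\infty\le1/3$. Thus every entry of $\vec y$ on $U$ is smaller than every entry outside $U$. It follows that $\partial I(\vec y)\subset\partial I(\vec x)$, which proves the last claim.
\end{proof}

\subsection{The relaxed problem and its dual}

Set
\[
C=\tfrac12D^{-1/2}LD^{-1/2},\qquad\pi_i=\frac{d_i}{2W}.
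\]
Then $0\preceq C\preceq\Id$, $C_{ii}=1/2$ and $\sum_i\pi_i=1$. In this scaling the GW relaxation is
\begin{equation}\label{eq:sdp}
\mu=\max\{\ip CX:\ X\succeq0,\ X_{ii}=\pi_i\text{ for all }i\}.
\end{equation}
Indeed, the feasible matrices are $X_{ij}=\sqrt{\pi_i\pi_j}\,(\vec v_i,\vec v_j)$ with unit vectors $\vec v_i$, and
\begin{equation}\label{eq:vectors}
W\ip CX=\sum_{\{i,j\}\in E}w_{ij}\frac{1-(\vec v_i,\vec v_j)}2.
\end{equation}
In particular $W\mu\ge\mc(G)\ge W/2$.

The dual of \eqref{eq:sdp} is the eigenvalue bound of \cite{DP93}. Since \eqref{eq:sdp} is strictly feasible, there are an optimal $X^*$ and a vector $\vec\lambda^*$ with
\begin{equation}\label{eq:kkt}
Z:=\Diag(\vec\lambda^*)-C\succeq0,\qquad ZX^*=0,\qquad\sum_i\pi_i\lambda_i^*=\mu.
\end{equation}
From $Z_{ii}\ge0$ we get $\lambda_i^*\ge1/2$. If $\vec v_i^*$ are the unit vectors of $X^*$, then
\[
\pi_i\lambda_i^*=(CX^*)_{ii}=\frac1{4W}\sum_jw_{ij}\bigl(1-(\vec v_i^*,\vec v_j^*)\bigr)\le\pi_i.
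\]
Therefore
\begin{equation}\label{eq:range}
\tfrac12\le\lambda_i^*\le1,\qquad0\preceq Z\preceq\Id.
\end{equation}
The objects $X^*$, $\vec\lambda^*$ and $Z$ appear only in the analysis.

\section{A guided simple iterative algorithm}\label{sec:alg}

\subsection{Subgradient selection and local convergence}

By \eqref{eq:minorant}, a subgradient taken at any point gives a linear minorant of $I$. We may therefore use it in \eqref{eq:inner} whenever its $1$-norm is large enough. Given guides $\vec z^0,\vec z^1,\ldots\in\R^n$, an initial point $\vec x^0\ne\vec0$ and $r^0=F(\vec x^0)$, consider the scheme
\begin{subequations}\label{eq:GSI}
\begin{align}
\vec s^k&=\begin{cases}\vec s(\vec z^k),&\text{if }\|\vec s(\vec z^k)\|_1>\|\vec s(\vec x^k)\|_1,\\ \vec s(\vec x^k),&\text{otherwise},\end{cases}\\
\vec x^{k+1}&\in\mathcal X_p(\rho^k,\vec s^k),\qquad\rho^k=\max\{r^k,\|\vec s(\vec z^k)\|_1\},\\
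r^{k+1}&=F(\vec x^{k+1}).
\end{align}
\end{subequations}
We have $r^k\le\|\vec s(\vec x^k)\|_1$ by \eqref{eq:minorant}, so $0<\rho^k\le\|\vec s^k\|_1$. Each subproblem is thus of the form \eqref{eq:inner} and is solved by Theorem~\ref{thm:szz}(1). For $p=\infty$, all iterates after $\vec x^0$ are cuts.

\begin{theorem}[monotonicity and finite-step local convergence]\label{thm:local}
For any guides, any $p\in[1,\infty]$ and any $\vec x^0\ne\vec0$, the scheme \eqref{eq:GSI} satisfies
\begin{equation}\label{eq:mono}
r^{k+1}\ge\max\bigl\{r^k,\ 2\cut(\{i:z_i^k\ge0\})\bigr\}.
\end{equation}
There are $N$ and $r^*$ such that $r^k=r^*$ and $\vec x^k$ is a locally optimal cut for all $k>N$.
\end{theorem}

\begin{proof}
The objective of the $k$-th subproblem is nonpositive at a positive multiple of $\sign(\vec s^k)$. Hence
\[
I(\vec x^{k+1})\ge(\vec x^{k+1},\vec s^k)\ge\rho^k\|\vec x^{k+1}\|_\infty,
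\]
that is, $r^{k+1}\ge\rho^k$. Let $\vec u=\sign(\vec z^k)$. On every edge with $u_i\ne u_j$, the coefficient $\zeta_{ij}$ of $\vec s(\vec z^k)$ equals $\sign(u_i-u_j)$. So $\|\vec s(\vec z^k)\|_1\ge(\vec u,\vec s(\vec z^k))=I(\vec u)$, and \eqref{eq:mono} follows.

If $\|\vec s(\vec z^k)\|_1>r^k$, then this norm lies in $(r^k,r^{k+1}]$. These intervals are disjoint and the norm takes at most $n!$ values, so this happens for finitely many $k$ only. At every other step $\rho^k=r^k$ and $\vec s^k=\vec s(\vec x^k)$. The sequence therefore eventually obeys \eqref{eq:SI}, and Theorem~\ref{thm:szz}(2) applies.
\end{proof}

\subsection{Explicit construction of the guides}

Fix $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant ($10^{-10}$ suffices). The other parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
\beta=\frac{\log(4n)}\delta,\qquad\eta=\sqrt\delta,\qquad h=\frac\eta\beta,\qquad T=\lceil1/h\rceil,\\
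\ell=5\log(4n/\delta),\qquad J=\lceil3\sqrt{\beta\ell}\,\rceil.
\end{gathered}
\end{equation}
Note that $h\le1/\beta\le\delta/2$ and $\ell\le\beta$.

Let $\mathsf T_j$ be the Chebyshev polynomials and $\omega_j=e^{-\beta/2}(\beta/2)^j/j!$. Define a polynomial of degree at most $J$ by
\begin{equation}\label{eq:Q}
Q(\tau)=e^{\ell/2}\sum_{\substack{0\le i,j\le4\beta\\|i-j|\le J}}\omega_i\omega_j\,\mathsf T_{|i-j|}\Bigl(1-\frac\tau2-\frac\ell{2\beta}\Bigr).
\end{equation}
The next lemma is a form of the standard approximation of the exponential; see \cite{SV14}.

\begin{lemma}\label{lem:poly}
For $-\ell/\beta\le\tau\le2$ we have $|Q(\tau)^2-e^{-\beta\tau}|\le\delta$.
\end{lemma}

\begin{proof}
The argument of $\mathsf T_{|i-j|}$ in \eqref{eq:Q} lies in $[-1,1]$. Write it as $\cos\theta$. If $P,P'$ are independent Poisson variables of mean $\beta/2$, then
\[
\E\,\mathsf T_{|P-P'|}(\cos\theta)=\E\cos((P-P')\theta)=e^{\beta(\cos\theta-1)}=e^{-\ell/2}e^{-\beta\tau/2}.
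\]
For $\gamma=\sqrt{\ell/\beta}\le1$ we have $\E e^{\gamma(P-P')}=e^{\beta(\cosh\gamma-1)}\le e^\ell$. Hence $\Pr(|P-P'|>J)\le2e^{-2\ell}$. Also $\Pr(P>4\beta)\le e^{(e-1)\beta/2-4\beta}\le e^{-2\ell}$. The terms omitted in \eqref{eq:Q} thus have total weight at most $4e^{-2\ell}$. The full and the truncated sums both have modulus at most $1$, so the error in question is at most $e^\ell\cdot8e^{-2\ell}\le\delta$.
\end{proof}

Let $\vec g^t\sim N(\vec0,\Id)$ and $\xi_t\sim N(0,1)$, $t\ge0$, all be independent. Let $\Pi$ be the projection of $\R$ onto $[0,2]$. Starting from $\vec\lambda^0=\vec1$, put
\begin{subequations}\label{eq:rec}
\begin{align}
\vec y^t&=n^{-1/2}\,Q\bigl(\Diag(\vec\lambda^t)-C\bigr)\vec g^t,\qquad q_i^t=(y_i^t)^2/\pi_i,\label{eq:sample}\\
\lambda_i^{t+1}&=\Pi\bigl(\lambda_i^t+h(\min\{q_i^t,1/\eta\}-1)\bigr).\label{eq:update}
\end{align}
\end{subequations}
The $k$-th guide is a random combination of one block of samples:
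\begin{equation}\label{eq:guide}
\vec z^k=D^{-1/2}\sum_{t\in\mathcal T_k}\xi_t\vec y^t,\qquad\mathcal T_k=\{kT,\dots,(k+1)T-1\}.
\end{equation}
GSI is the scheme \eqref{eq:GSI} with these guides. Its pseudo-code is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{The guided simple iteration (GSI).}\label{alg}
\begin{algorithmic}[1]
\Require $\vec x^0\ne\vec0$, $p$, $\delta$
\State $\vec\lambda\gets\vec1$, $r^0\gets F(\vec x^0)$
\For{$k=0,1,2,\ldots$}
\State $\vec z\gets\vec0$
\For{$t=1$ to $T$}
\State draw $\vec g\sim N(\vec0,\Id)$ and $\xi\sim N(0,1)$
\State $\vec y\gets n^{-1/2}Q(\Diag(\vec\lambda)-C)\vec g$
\State $\lambda_i\gets\Pi(\lambda_i+h(\min\{y_i^2/\pi_i,1/\eta\}-1))$ for all $i$
\State $\vec z\gets\vec z+\xi D^{-1/2}\vec y$
\EndFor
\State obtain $\vec x^{k+1}$ and $r^{k+1}$ from \eqref{eq:GSI} with $\vec z^k=\vec z$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Quality and cost analysis}\label{sec:quality}

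For $\vec\lambda\in[0,2]^n$ we use the notation
\[
A=\Diag(\vec\lambda)-C,\qquad X=\frac1ne^{-\beta A},\qquad\Delta_i=\lambda_i-\lambda_i^*.
\]
The spectrum of $A$ lies in $[-1,2]$, and $-1\le\Delta_i\le3/2$. Let $A=A_+-A_-$ be the decomposition into positive and negative parts, and let $\nu=\|A_-\|$.

Lemma~\ref{lem:poly} covers the spectrum of $A$ only if $\nu\le\ell/\beta$. We therefore first study the \emph{modified recursion}, in which $Q(A)$ in \eqref{eq:sample} is replaced by $e^{-\beta A/2}$ whenever $\nu>\ell/\beta$. Lemma~\ref{lem:couple} will show that the replacement is rarely made. In the modified recursion, given $\vec\lambda^t=\vec\lambda$, the sample $\vec y^t$ is a centered Gaussian vector whose covariance $Y$ satisfies
\begin{equation}\label{eq:YX}
\|Y-X\|\le\delta/n,\qquad\text{and hence}\qquad\sum_i|Y_{ii}-X_{ii}|\le\delta.
\end{equation}
Put $a_i=Y_{ii}/\pi_i$. Then $q_i^t$ is conditionally distributed as $a_i\xi^2$ with $\xi\sim N(0,1)$.

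\subsection{An error bound with absolute constants}

Define
\[
R_1=\ip{A_+}{X^*},\quad R_2=\ip{A_-}X,\quad R_3=\ip ZX,\quad R=R_1+R_2+R_3+\delta.
\]
Each $R_j$ is nonnegative. We also need the smoothed duality gap
\[
\Psi=\sum_i\pi_i\Delta_i+\frac1\beta\tr X+\delta.
\]
The first inequality below says that the untruncated update moves $\vec\lambda$ towards $\vec\lambda^*$ at a rate comparable to $R$. The others say that $R$ controls all the errors we shall meet.

\begin{lemma}[error bound]\label{lem:error}
For every $\vec\lambda\in[0,2]^n$,
\begin{gather}
\sum_i\pi_i(1-a_i)\Delta_i-\frac1{2\beta}\tr Y\ge\frac R2-7\delta,\label{eq:e1}\\
\sum_i\pi_i\Delta_i^2\le2R,\qquad\sum_i\pi_ia_i\Delta_i^2\le7R,\qquad\ip ZY\le R,\label{eq:e2}\\
0\le\Psi\le5R.\label{eq:e3}
\end{gather}
\end{lemma}

\begin{proof}
We begin with three spectral estimates:
\begin{equation}\label{eq:spec}
\ip{A_+}X\le\delta,\qquad\ip{A_-}{X^*}\le\nu\le\delta+\frac{R_2}4,\qquad\frac1\beta\tr X\le4\delta+\frac{R_2}2.
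\end{equation}
The first follows from $\tau e^{-\beta\tau}\le1/\beta$. For the second, use $\tr X^*=1$ and note that $\nu>\delta$ implies $R_2\ge\nu e^{\beta\delta}/n=4\nu$. For the third, the eigenvalues $\tau\ge-2/\beta$ of $A$ contribute at most $e^2/\beta\le4\delta$, and the remaining ones satisfy $1/\beta\le|\tau|/2$.

Since $\Diag(\vec\Delta)=A-Z$ and $ZX^*=0$, we obtain from \eqref{eq:spec}
\begin{align*}
\sum_i(\pi_i-X_{ii})\Delta_i&=\ip{A-Z}{X^*-X}=\ip A{X^*}-\ip AX+R_3\\
&\ge R_1+\tfrac34R_2+R_3-2\delta.
\end{align*}
Subtracting $\frac1{2\beta}\tr X$ leaves at least $R/2-\frac92\delta$. Replacing $X$ by $Y$ costs at most $2\delta$ by \eqref{eq:YX}. This proves \eqref{eq:e1}.

The relation $ZX^*=0$ also gives $AX^*A=\Diag(\vec\Delta)X^*\Diag(\vec\Delta)$. Taking traces and using $A^2\preceq2A_++A_-$, we find
\[
\sum_i\pi_i\Delta_i^2=\ip{A^2}{X^*}\le2R_1+\nu\le2R.
\]
By \eqref{eq:range}, $(A-Z)^2\preceq2A^2+2Z^2\preceq4A_++2A_-+2Z$. Therefore
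\[
\sum_iX_{ii}\Delta_i^2\le4\delta+2R_2+2R_3\le4R.
\]
Replacing $X$ by $Y$ adds at most $\frac94\delta$. Also $\ip ZY\le R_3+\delta$. This proves \eqref{eq:e2}.

Finally, $\sum_i\pi_i\Delta_i=\ip A{X^*}$ lies in $[-\nu,R_1]$. With \eqref{eq:spec} this gives $\Psi\le5R$. If $\nu=0$ then clearly $\Psi\ge0$. Otherwise
\[
\Psi\ge-\nu+\frac1\beta e^{\beta\nu-\log n}+\delta\ge\delta-\frac{\log n}\beta\ge0.\qedhere
\]
\end{proof}

\subsection{Convergence of the recursion}

The numbers $a_i$ may be very large at a few vertices. The truncation in \eqref{eq:update} keeps the variance under control there, but it introduces a bias. The next lemma will show that this bias is accompanied by a decrease of $\Psi$, up to an error of second order in $\eta$. For $a\ge0$ and $\xi\sim N(0,1)$ put
\[
\phi_a(\psi)=\psi+a(e^{-\psi}-1),\qquad B(a)=\E\,(a\xi^2-1/\eta)_+.
\]

\begin{lemma}\label{lem:scalar}
Let $\psi=\min\{\eta a\xi^2,1\}-\eta$. Then, uniformly in $a\ge0$,
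\[
\E\,\phi_a(\psi)\le-\tfrac1{12}B(a)+O(\eta^2).
\]
\end{lemma}

\begin{proof}
Write $q=a\xi^2$, $u=\min\{\eta q,1\}$ and $B=B(a)$, so that $\E u=\eta(a-B)$. Since $\psi\ge-\eta\ge-1/100$, Taylor's formula gives $e^{-\psi}\le1-\psi+\frac35\psi^2$. Moreover $\psi^2\le u^2+\eta^2$. Thus
\begin{equation}\label{eq:taylor}
\E\,\phi_a(\psi)\le(1-a)(\E u-\eta)+\tfrac35a(\E u^2+\eta^2).
\end{equation}

Suppose that $a\le100$. Then $B\le\eta^2\E q^3=O(\eta^2)$ and $\E u^2\le\eta^2\E q^2=O(\eta^2)$. The first term in \eqref{eq:taylor} equals $-\eta(1-a)^2+(a-1)\eta B$, which is at most $B$. The claim follows.

Suppose that $a>100$. As $\Pr(\xi^2\ge1)>0.3$, we have
\[
\E u\ge0.3\min\{\eta a,1\}\ge30\eta.
\]
Using $u^2\le u$ in \eqref{eq:taylor}, we get
\[
\E\,\phi_a(\psi)\le(1-\tfrac25a)\E u+2a\eta\le-0.3\,a\,\E u\le-0.09\,a\min\{\eta a,1\}.
\]
On the other hand $(q-1/\eta)_+\le\min\{q,\eta q^2/4\}$, so $B\le a\min\{1,\eta a\}$. Hence $\E\,\phi_a(\psi)\le-B/12$.
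\end{proof}

Our Lyapunov function and the relevant part of the bias are
\[
\Phi=\frac12\sum_i\pi_i\Delta_i^2+24\eta\Psi,\qquad b=\sum_{i:\ \lambda_i\le3/2}\pi_iB(a_i).
\]
Lemma~\ref{lem:error} gives $0\le\Phi\le2R$. For the set $\Omega=\{i:|\Delta_i|\ge1/4\}$ it gives
\begin{equation}\label{eq:far}
\sum_{i\in\Omega}\pi_i(1+a_i)\le144R.
\end{equation}
One update moves a coordinate by at most $1/\beta$, so the projection $\Pi$ acts only on coordinates in $\Omega$. A subscript $t$ on $\Phi,\Psi,R,b,\nu$ indicates evaluation at $\vec\lambda^t$, and $\E_t$ is the expectation conditional on $\vec g^0,\dots,\vec g^{t-1}$.

\begin{lemma}[one-step decrease]\label{lem:drift}
In the modified recursion,
\begin{equation}\label{eq:drift}
\E_t\Phi_{t+1}\le\Phi_t-h\bigl(\tfrac14R_t+b_t\bigr)+O(h\delta).
\end{equation}
Consequently,
\begin{equation}\label{eq:decay}
\E\,\Phi_t\le e^{-ht/8}+O(\delta).
\end{equation}
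\end{lemma}

\begin{proof}
We omit the index $t$ and mark the values at time $t+1$ by a prime. The two parts of $\Phi$ are treated in turn.

First, let $\hat q_i=\min\{q_i,1/\eta\}$. Then $\E_t\hat q_i=a_i-B(a_i)$ and $\E_t(\hat q_i-1)^2\le1+a_i/\eta$. The projection $\Pi$ does not increase the distance to $\lambda_i^*$. Since $h/\eta=1/\beta$, it follows that
\[
\frac12\sum_i\pi_i\bigl(\E_t(\Delta_i')^2-\Delta_i^2\bigr)\le h\sum_i\pi_i\bigl(a_i-1-B(a_i)\bigr)\Delta_i+\frac{h^2}2+\frac h{2\beta}\tr Y.
\]
We always have $\Delta_i\ge-1$, and $\Delta_i>0$ when $\lambda_i>3/2$. Hence $-\sum_i\pi_iB(a_i)\Delta_i\le b$, and \eqref{eq:e1} yields
\begin{equation}\label{eq:part1}
\frac12\sum_i\pi_i\bigl(\E_t(\Delta_i')^2-\Delta_i^2\bigr)\le h\bigl(-\tfrac12R+b+8\delta\bigr).
\end{equation}

Second, put $\psi_i=\eta(\hat q_i-1)\in[-\eta,1]$ and $\chi_i=\beta(\lambda_i'-\lambda_i)$. These are the scaled increments before and after the projection, and $\chi_i$ lies between $0$ and $\psi_i$. The Golden--Thompson inequality $\tr e^{M+M'}\le\tr(e^Me^{M'})$, valid for symmetric $M,M'$ \cite[Section IX.3]{Bha97}, gives $\tr X'\le\sum_iX_{ii}e^{-\chi_i}$. By \eqref{eq:YX} and $|e^{-\chi_i}-1|\le1$,
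\[
\beta(\Psi'-\Psi)\le\sum_i\pi_i\phi_{a_i}(\chi_i)+\delta.
\]
There are two kinds of coordinates.
\begin{enumerate}
\item If $\lambda_i\le3/2$, only the lower end of $[0,2]$ can be reached. So $\psi_i\le\chi_i\le\psi_i+\eta1_{i\in\Omega}$, and $\phi_{a_i}(\chi_i)\le\phi_{a_i}(\psi_i)+\eta1_{i\in\Omega}$. Lemma~\ref{lem:scalar} applies to $\phi_{a_i}(\psi_i)$.
\item If $\lambda_i>3/2$, then $i\in\Omega$ and $-\eta\le\chi_i\le\eta q_i$. So $\E_t\phi_{a_i}(\chi_i)\le\eta a_i+a_i(e^\eta-1)\le3\eta a_i$.
\end{enumerate}
Summing, and using \eqref{eq:far} and $\eta^2=\delta$, we arrive at
\begin{equation}\label{eq:part2}
\beta(\E_t\Psi'-\Psi)\le-\tfrac1{12}b+432\eta R+O(\delta).
\end{equation}

Multiply \eqref{eq:part2} by $24h=24\eta/\beta$ and add \eqref{eq:part1}. As $24\cdot432\,\eta\le1/4$, this gives \eqref{eq:drift}. Since $R\ge\Phi/2$, we deduce
\[
\E\,\Phi_{t+1}\le(1-h/8)\E\,\Phi_t+O(h\delta).
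\]
At $\vec\lambda^0=\vec1$ we have $0\le\Delta_i\le1/2$ and $\tr X\le1$, so $\Phi_0\le1$. This proves \eqref{eq:decay}.
\end{proof}

Set $K=\lceil8\log(1/\delta)\rceil$, so that $e^{-K/8}\le\delta$.

\begin{lemma}\label{lem:couple}
With probability $1-O(\delta)$, the recursion \eqref{eq:rec} and the modified recursion produce the same samples $\vec y^t$ for all $t<(K+1)T$.
\end{lemma}

\begin{proof}
The two agree until the modified recursion first has $\nu_t>\ell/\beta$. On this event $\Psi_t+1\ge e^\ell/(n\beta)$. By \eqref{eq:decay} we have $\E\Psi_t=O(1/\eta)$. Markov's inequality bounds the probability of the event by $O(n\beta e^{-\ell}/\eta)$ for each $t$. Since $T\le2\beta/\eta$, the sum over $t<(K+1)T$ is
\[
O\bigl(Kn\beta^2e^{-\ell}/\delta\bigr)=O(K\delta^2)=O(\delta).\qedhere
\]
\end{proof}

\subsection{Quality of the guides}

Fix a block $\mathcal T_k$. Let $U$ be the $n\times T$ matrix with columns $T^{-1/2}\vec y^t$, $t\in\mathcal T_k$, and let $\vec u_i$ be its rows. Put $\vec v_i=\vec u_i/\|\vec u_i\|_2$, or take a fixed unit vector if $\vec u_i=\vec0$. Let $\widehat U$ have the rows $\sqrt{\pi_i}\,\vec v_i$. Then $\widehat U\widehat U^\top$ is feasible for \eqref{eq:sdp}. The point of the next proof is that this normalization costs only the square of the distance between $U$ and $\widehat U$.

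\begin{lemma}\label{lem:guide}
Let $0\le k\le K$ and $\varepsilon_k=e^{-k/8}+\delta$. The recursion \eqref{eq:rec} satisfies
\begin{gather}
\E\,\ip C{\widehat U\widehat U^\top}\ge\mu-O(\varepsilon_k),\label{eq:g1}\\
\E\cut(\{i:z_i^k\ge0\})\ge\agw W\mu-O(\varepsilon_kW).\label{eq:g2}
\end{gather}
\end{lemma}

\begin{proof}
The two random variables take values in $[0,1]$ and $[0,W]$. By Lemma~\ref{lem:couple} we may therefore work with the modified recursion. Since $hT\ge1$, \eqref{eq:decay} shows that $\E\Phi_{kT}$ and $\E\Phi_{(k+1)T}$ are $O(\varepsilon_k)$. Summing \eqref{eq:drift} over the block and using $\Phi\ge0$ gives
\begin{equation}\label{eq:avg}
\frac1T\sum_{t\in\mathcal T_k}\E(R_t+b_t)=O(\varepsilon_k).
\end{equation}

We first estimate
\[
H:=\|\widehat U-U\|_F^2=\sum_i\pi_i(\sqrt{\bar q_i}-1)^2,\qquad\bar q_i=\frac1T\sum_{t\in\mathcal T_k}q_i^t.
\]
Define the defect of an update by
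\[
f_i^t=q_i^t-1-(\lambda_i^{t+1}-\lambda_i^t)/h.
\]
If $i\notin\Omega$ at time $t$, then $\lambda_i^t\le3/2$ and $f_i^t=(q_i^t-1/\eta)_+$. For every $i$, the number $(\lambda_i^{t+1}-\lambda_i^t)/h$ lies between $0$ and $q_i^t-1$, so $|f_i^t|\le1+q_i^t$. By \eqref{eq:far},
\begin{equation}\label{eq:defect}
\sum_i\pi_i\E_t|f_i^t|\le b_t+144R_t.
\end{equation}
Telescoping yields
\[
\bar q_i-1=\frac{\Delta_i^{(k+1)T}-\Delta_i^{kT}}{hT}+\frac1T\sum_{t\in\mathcal T_k}f_i^t.
\]
If $q\ge0$ and $q-1=\gamma+\gamma'$, then
\[
(\sqrt q-1)^2\le\min\{(q-1)^2,|q-1|\}\le4\gamma^2+2|\gamma'|,
\]
as one sees by comparing $|\gamma|$ with $|\gamma'|$. Therefore
\[
H\le16\bigl(\Phi_{kT}+\Phi_{(k+1)T}\bigr)+\frac2T\sum_{t\in\mathcal T_k}\sum_i\pi_i|f_i^t|.
\]
With \eqref{eq:avg} and \eqref{eq:defect}, this shows $\E H=O(\varepsilon_k)$.

Next, \eqref{eq:kkt} and \eqref{eq:range} give
\[
\mu-\ip C{\widehat U\widehat U^\top}=\|Z^{1/2}\widehat U\|_F^2\le2\|Z^{1/2}U\|_F^2+2H.
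\]
By the last inequality in \eqref{eq:e2}, $\E\|Z^{1/2}U\|_F^2\le\frac1T\sum_{t\in\mathcal T_k}\E R_t=O(\varepsilon_k)$. This proves \eqref{eq:g1}.

Finally, condition on all the $\vec g^t$. The vector $\vec\xi=(\xi_t)_{t\in\mathcal T_k}$ is still standard Gaussian. If $\vec u_i\ne\vec0$, then $z_i^k$ is a positive multiple of $(\vec v_i,\vec\xi)$. As in \cite{GW95}, an edge $\{i,j\}$ with two nonzero rows is cut with probability
\[
\frac{\arccos(\vec v_i,\vec v_j)}\pi\ge\agw\frac{1-(\vec v_i,\vec v_j)}2.
\]
The other edges have total weight at most $2W\sum_{i:\,\vec u_i=\vec0}\pi_i\le2WH$. By \eqref{eq:vectors}, the conditional expectation of the cut value is at least
\[
\agw W\ip C{\widehat U\widehat U^\top}-2WH.
\]
Taking expectations proves \eqref{eq:g2}.
\end{proof}

\subsection{Global quality and cost}

In counting operations we work with real numbers, and charge one unit for an arithmetic operation, a comparison, an elementary function or a standard Gaussian variable.

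\begin{theorem}[finite-step local convergence with the GW ratio]\label{thm:main}
There is an absolute constant $c$ such that, for every graph $G$, every $p\in[1,\infty]$, every $\vec x^0\ne\vec0$ and every $0<\delta\le\delta_0$, GSI has the following properties.
\begin{enumerate}
\item For every outcome of the random choices, all subproblems are solved in closed form and $\{r^k\}$ is nondecreasing. After finitely many steps the iterates are locally optimal cuts of a fixed value $r^*/2$.
\item For all $k\ge0$,
\[
\tfrac12\E\,r^*\ge\tfrac12\E\,r^{k+1}\ge\bigl(\agw-c(e^{-k/8}+\delta)\bigr)\mc(G).
\]
\item One iteration costs $O(m\delta^{-2}\log^2(n/\delta))$ operations.
\end{enumerate}
In particular, let $0<\varepsilon\le1/2$ and $\delta=\min\{\delta_0,\varepsilon/(2c)\}$. Then $\frac12\E\,r^k\ge(\agw-\varepsilon)\mc(G)$ holds after $O(\log(1/\varepsilon))$ iterations and $O(m\varepsilon^{-2}\log^3(n/\varepsilon))$ operations.
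\end{theorem}

\begin{proof}
Part (1) follows from Theorems~\ref{thm:szz}(1) and \ref{thm:local}. For $k\le K$, part (2) follows from \eqref{eq:mono}, \eqref{eq:g2} and $W\mu\ge\mc(G)\ge W/2$. For $k>K$, use $r^{k+1}\ge r^{K+1}$ and $\varepsilon_K\le2\delta$.

For part (3), the Chebyshev coefficients of $Q$ are computed once, in $O(\beta J)\le O(TJ)$ operations. By the three-term recurrence, a sample $\vec y^t$ needs $J$ products with a matrix having $O(m)$ nonzero entries. A guide therefore costs $O(mTJ)$, where
\[
T=O(\delta^{-3/2}\log n),\qquad J=O(\delta^{-1/2}\log(n/\delta)).
\]
The two subgradients and the subproblem in \eqref{eq:GSI} add $O(m+n\log n)$. The last assertion is the case $k=K$ of part (2), combined with part (3).
\end{proof}

\begin{remark}
For $p=\infty$, the point $\vec x^{K+1}$ is itself a cut with the stated expected value. For any $p$, one may stop computing new guides after step $K$ and continue with \eqref{eq:SI}; parts (1) and (2) remain true. The nearly linear bound concerns the approximation ratio. We claim no polynomial bound on the time to exact local optimality, a task which is PLS-complete for general weights \cite{SY91}.
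\end{remark}

The recursion also applies to the general problem treated in \cite{LP20}. Diagonal entries and zero rows of the cost matrix play no role there, so we omit them.

\begin{cor}[semidefinite programs with unit diagonal]\label{cor:sdp}
Let $M$ be a real symmetric $n\times n$ matrix with zero diagonal, no zero row and $m$ nonzero entries, and let $0<\varepsilon\le1/2$. With $O(m\varepsilon^{-2}\log^3(n/\varepsilon))$ operations one can compute random unit vectors $\vec v_1,\dots,\vec v_n$ such that
\[
\E\sum_{i,j}M_{ij}(\vec v_i,\vec v_j)\ge\max_{X\succeq0,\ X_{ii}=1}\ip MX-\varepsilon\sum_{i,j}|M_{ij}|.
\]
\end{cor}

\begin{proof}
Put $d_i=\sum_j|M_{ij}|$, $2W=\sum_id_i$, $\pi_i=d_i/(2W)$ and
\[
C=\tfrac12\bigl(\Id+D^{-1/2}MD^{-1/2}\bigr).
\]
Then $0\preceq C\preceq\Id$ and $C_{ii}=1/2$. A feasible matrix $X$ of \eqref{eq:sdp} with unit vectors $\vec v_i$ satisfies
\[
(CX)_{ii}=\frac{\pi_i}2+\frac1{4W}\sum_jM_{ij}(\vec v_i,\vec v_j)\le\pi_i.
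\]
So \eqref{eq:kkt} and \eqref{eq:range} hold again. The proof of \eqref{eq:g1} uses nothing else about $C$. Apply it with $k=K$ and with $\delta$ a small multiple of $\varepsilon$, and sum the last identity over $i$. The cost is counted as in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and outlook}\label{sec:concl}

One additional candidate in the subgradient selection is enough to give the local optima of the simple iteration a global guarantee. The closed-form subproblems, the monotonicity and the finite-step local convergence of \cite{SZZ18} are retained. The worst-case ratio, which is at most $1/2$ for SI, becomes $\agw-\varepsilon$ in expectation at the cost $\widetilde O(m\varepsilon^{-2})$.

These results are theoretical. We have not optimized the constants or run numerical experiments, and practical values of $\beta$, $\eta$ and $T$ remain to be found. We also do not know whether the exponent $2$ is optimal. The choice $\eta=\sqrt\delta$ is forced by the error term in Lemma~\ref{lem:scalar}. An analysis that allowed a constant $\eta$ would reduce the cost to $\widetilde O(m\varepsilon^{-3/2})$.

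\end{document}
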